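\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the worst case saddle point]{A short proof of the worst case saddle point for a market with a Hull--White interest rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Zawisza's saddle point theorem for the worst case portfolio problem in a complete market with deterministic coefficients, a Hull--White short rate and unrestricted drift uncertainty. One integration by parts shows that the optimal terminal wealth is a constant, and concavity does the rest. No PDE, verification theorem or moment estimate is needed, and the argument covers every nondecreasing concave utility. For power utility with exponent in $(0,1)$ we also solve the game with the drift perturbation restricted to a closed convex set, show that its saddle point is unique, and correct a formula of the original paper.
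\end{abstract}

\maketitle

\section{Introduction}

We study a game between an investor and the market. The investor divides wealth between a bank account and $n$ risky assets, and the short rate follows the Hull--White model \cite{HW}. The market replies by replacing the reference measure with an equivalent one, so as to make the expected utility of terminal wealth small. Korn and Kraft \cite{Korn} treated this portfolio problem with a known measure. Model uncertainty in Vasicek markets was studied by Flor and Larsen \cite{Flor}, who penalize departures from the reference measure, and by H\"olzermann \cite{Holz}, who applies the martingale optimality principle to bounded strategies and bounded sets of parameters. The game considered here, with no penalty and no bound on the drift perturbation, was solved by Zawisza \cite[Proposition 3.2]{Zawisza} for the utility $x^{\gamma}/\gamma$, $0<\gamma<1$. The solution shows that the worst case measure need not be a martingale measure, in contrast with the results of {\O}ksendal and Sulem \cite{OS}, where the interest rate is not random. The proof in \cite{Zawisza}, the only one known to us, solves a Hamilton--Jacobi--Bellman--Isaacs equation, applies a verification theorem, and checks its integrability hypothesis by means of the stochastic Fubini theorem and moment estimates for stochastic differential equations.

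In this note all of those steps are removed. We observe that the optimal portfolio replicates the zero-coupon bond maturing at the horizon. Its terminal value is a constant, which no change of measure can affect. Under the proposed worst case measure no portfolio has a larger mean, so by concavity none has a larger expected utility. This is the whole proof, and it works for any nondecreasing concave utility. We first treat the unrestricted game. We then take $0<\gamma<1$ and confine the drift perturbation to a closed convex set; here no minimax theorem is needed, and we find that a formula in \cite[Section 4]{Zawisza} has to be corrected.

The ingredients are classical, and what we add is their application to this game. The integration by parts below is the usual way of pricing bonds in Gaussian short rate models. Taking a bond as numeraire leads to the forward measure of Jamshidian \cite{Jam} and Geman, El Karoui and Rochet \cite{GER}. The principle that a worst case investor holds only the riskless asset when a martingale measure is among the priors goes back, in one period, to Dow and Werlang \cite{Dow}; for continuous time see \cite{OS}, Schied \cite{Schied} and, closest to our argument, Azevedo et al.\ \cite{Azevedo}. We use the same reasoning with the bond in place of the bank account. Wachter \cite{Wachter} obtained the same bond as the limit of optimal portfolios when risk aversion tends to infinity. In the restricted game, the choice of a risk premium of least norm follows Schied's treatment of the Black--Scholes model \cite{Schied}, and the passage from a pointwise saddle point to a global one is in the spirit of Neufeld and Nutz \cite{NN}. None of the results of these papers is used in the proofs.

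\section{Model description}

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\mathcal{F},P)$, considered on $[0,T]$ with its augmented filtration. We write $W$ as a column; $\lambda$, $a$ and the controls are rows, and a dot denotes the scalar product. As in \cite{Zawisza}, the bank account, the risky assets and the short rate satisfy
\begin{equation}\label{model}
\begin{cases}
dB_{s}=r_{s}B_{s}\,ds,\\
dS_{s}=\operatorname{diag}(S_{s})\bigl[(r_{s}\mathbf{1}+\Sigma_{s}\lambda_{s}^{\top})\,ds+\Sigma_{s}\,dW_{s}\bigr],\\
dr_{s}=(b_{s}-\kappa_{s}r_{s})\,ds+a_{s}\,dW_{s}.
\end{cases}
\end{equation}
Here $\mathbf{1}$ is a column of ones, the functions $b,\kappa,\lambda,a,\Sigma$ are deterministic and continuous, and every matrix $\Sigma_{s}$ is invertible.

Fix a starting time $t\in[0,T)$, a wealth $x>0$ and a rate $r\in\mathbb{R}$. A portfolio is a progressively measurable process $\pi$ with $\int_{t}^{T}|\pi_{s}|^{2}ds<\infty$ a.s., and $\mathcal{A}_{t}$ is the set of all portfolios. The wealth is the positive solution of
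\[
dX^{\pi}_{s}=X^{\pi}_{s}\bigl[(r_{s}+\pi_{s}\Sigma_{s}\cdot\lambda_{s})\,ds+\pi_{s}\Sigma_{s}\,dW_{s}\bigr],\qquad X^{\pi}_{t}=x,\quad r_{t}=r.
\]
For a progressively measurable $v$ with $\int_{0}^{T}|v_{s}|^{2}ds<\infty$ a.s., put
\[
\mathcal{E}(v)=\exp\Bigl(\int_{0}^{T}v_{s}\,dW_{s}-\frac12\int_{0}^{T}|v_{s}|^{2}ds\Bigr).
\]
This is the terminal value of a positive local martingale starting at $1$. Together with Novikov's criterion \cite[Section 3.5]{KS}, this gives
\begin{equation}\label{mean}
\mathbb{E}\,\mathcal{E}(v)\le 1,\quad\text{with equality if $v$ is bounded.}
\end{equation}
The market chooses $\eta$ from the class $\mathcal{M}$ of those processes for which $dQ^{\eta}=\mathcal{E}(\eta)\,dP$ is a probability measure and $\mathbb{E}\,\mathcal{E}(\eta)^{2}<\infty$. Bounded processes belong to $\mathcal{M}$, by \eqref{mean} and the identity $\mathcal{E}(\eta)^{2}=\mathcal{E}(2\eta)\exp\int_{0}^{T}|\eta_{s}|^{2}ds$. We keep the second moment condition in order to match \cite{Zawisza}, but no proof below relies on it.

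Let $U\colon(0,\infty)\to\mathbb{R}$ be nondecreasing and concave, and let $\mathbb{E}^{\eta}$ be the expectation under $Q^{\eta}$. The payoff is
\[
J^{\pi,\eta}=\mathbb{E}^{\eta}\,U(X^{\pi}_{T}),
\]
taken to be $-\infty$ if the negative part is not integrable. The investor maximizes $\inf_{\eta}J^{\pi,\eta}$. A pair $(\pi^{*},\eta^{*})\in\mathcal{A}_{t}\times\mathcal{M}$ is a saddle point if
\begin{equation}\label{saddle}
J^{\pi,\eta^{*}}\le J^{\pi^{*},\eta^{*}}\le J^{\pi^{*},\eta}\qquad\text{for all }\pi\in\mathcal{A}_{t},\ \eta\in\mathcal{M}.
\end{equation}

\section{The solution}

We begin by eliminating the short rate from the terminal wealth. Put
\[
D_{s}=\int_{s}^{T}e^{-\int_{s}^{k}\kappa_{l}\,dl}\,dk,\qquad m_{s}=\lambda_{s}+D_{s}a_{s}.
\]
In the notation of \cite{Zawisza}, $D=f/\gamma$. Since $D'=\kappa D-1$, the product rule gives
\[
d(D_{s}r_{s})=(D_{s}b_{s}-r_{s})\,ds+D_{s}a_{s}\,dW_{s}.
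\]
For $\pi\in\mathcal{A}_{t}$, It\^o's formula gives
\[
d\log X^{\pi}_{s}=\bigl(r_{s}+\pi_{s}\Sigma_{s}\cdot\lambda_{s}-\tfrac12|\pi_{s}\Sigma_{s}|^{2}\bigr)ds+\pi_{s}\Sigma_{s}\,dW_{s}.
\]
When the two equations are added, $r_{s}$ cancels on the right. Set
\[
u_{s}=\pi_{s}\Sigma_{s}+D_{s}a_{s}\quad\text{for }s\ge t,\qquad u_{s}=0\quad\text{for }s<t.
\]
Substituting $\pi\Sigma=u-Da$ in the sum, we get on $[t,T]$
\begin{multline}\label{sum}
d(\log X^{\pi}+Dr)=\bigl(Db-Da\cdot\lambda-\tfrac12D^{2}|a|^{2}\bigr)ds\\
+\bigl(u\cdot m-\tfrac12|u|^{2}\bigr)ds+u\,dW.
\end{multline}
As $D_{T}=0$, integration yields
\begin{equation}\label{wealth}
X^{\pi}_{T}=c\,\mathcal{E}(u)\exp\int_{t}^{T}u_{s}\cdot m_{s}\,ds,
\end{equation}
where $c$ is the deterministic number
\[
c=x\exp\Bigl(D_{t}r+\int_{t}^{T}\bigl(D_{s}b_{s}-D_{s}a_{s}\cdot\lambda_{s}-\tfrac12D_{s}^{2}|a_{s}|^{2}\bigr)ds\Bigr).
\]
The main result can be read off from \eqref{wealth}. For $U(x)=x^{\gamma}/\gamma$ with $0<\gamma<1$ it is \cite[Proposition 3.2]{Zawisza}.

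\begin{prop}\label{main}
For every nondecreasing concave $U\colon(0,\infty)\to\mathbb{R}$, the controls
\[
\pi^{*}_{s}=-D_{s}a_{s}\Sigma_{s}^{-1},\qquad \eta^{*}_{s}=-\lambda_{s}-D_{s}a_{s}
\]
form a saddle point, and the value of the game is $U(c)$.
\end{prop}

\begin{proof}
Both controls are deterministic and bounded, hence admissible.

For $\pi=\pi^{*}$ we have $u=0$, so $X^{\pi^{*}}_{T}=c$ by \eqref{wealth}. Therefore $J^{\pi^{*},\eta}=U(c)$ for every $\eta\in\mathcal{M}$.

Now take any $\pi\in\mathcal{A}_{t}$. Multiplying \eqref{wealth} by the density $\mathcal{E}(\eta^{*})=\mathcal{E}(-m)$ completes the square $|u-m|^{2}$ in the exponent. Hence, by \eqref{mean},
\[
\mathbb{E}^{\eta^{*}}X^{\pi}_{T}=c\,\mathbb{E}\,\mathcal{E}(u-m)\le c.
\]
Jensen's inequality and the monotonicity of $U$ give
\[
J^{\pi,\eta^{*}}\le U\bigl(\mathbb{E}^{\eta^{*}}X^{\pi}_{T}\bigr)\le U(c).\qedhere
\]
\end{proof}

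\medskip
{\bf Concluding remarks}
\medskip

By Girsanov's theorem \cite[Theorem 3.5.1]{KS}, for each $\eta\in\mathcal{M}$ the process $W^{\eta}_{s}=W_{s}-\int_{0}^{s}\eta_{l}^{\top}dl$ is a Brownian motion under $Q^{\eta}$. From \eqref{model},
\[
d(S_{s}/B_{s})=\operatorname{diag}(S_{s}/B_{s})\,\Sigma_{s}\bigl(-D_{s}a_{s}^{\top}ds+dW^{\eta^{*}}_{s}\bigr).
\]
Since $D>0$ on $[0,T)$, the drift vanishes on $[t,T]$ only if $a$ does. Thus $Q^{\eta^{*}}$ is not a martingale measure for $S/B$ unless $a\equiv0$ on $[t,T]$, which recovers the conclusion of \cite{Zawisza}.

The proof also identifies this measure. The portfolio $\pi^{*}$ replicates $c$ zero-coupon bonds with maturity $T$. Subtracting from \eqref{sum} the same equation for $\pi^{*}$, we obtain
\[
d(X^{\pi}/X^{\pi^{*}})=(X^{\pi}/X^{\pi^{*}})\,u\,dW^{\eta^{*}}.
\]
So wealth expressed in bonds is a $Q^{\eta^{*}}$-local martingale, that is, $Q^{\eta^{*}}$ is the $T$-forward measure. This explains why the saddle point does not depend on the utility. In particular, the case $\gamma<0$, which is mentioned but not proved in \cite{Zawisza}, requires no extra assumptions.

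For power utility, $U(c)$ is the function $\frac{x^{\gamma}}{\gamma}e^{f(t)r+g(t)}$ of \cite{Zawisza}, once the term $|a_{s}|^{2}f(s)$ in the formula for $g$ is read as $|a_{s}|^{2}f^{2}(s)$.

Finally, all measures give the same payoff against $\pi^{*}$, so one may ask whether a different measure could serve in a saddle point. For $U(x)=x^{\gamma}/\gamma$ with $0<\gamma<1$, the case $\Gamma=\mathbb{R}^{n}$ of Proposition \ref{restricted} shows that $\eta^{*}$ is the only choice on $[t,T]$, up to null sets.

\section{Model uncertainty with restrictions}

In this section $U(x)=x^{\gamma}/\gamma$ with $0<\gamma<1$. We fix a nonempty closed convex set $\Gamma\subset\mathbb{R}^{n}$ and replace $\mathcal{M}$ in \eqref{saddle} by the class $\mathcal{M}_{\Gamma}$ of its $\Gamma$-valued elements. If $\Gamma$ is compact, as in \cite{Zawisza}, this class contains all progressively measurable $\Gamma$-valued processes.

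Let $\mathcal{E}^{\eta}(v)$ be defined like $\mathcal{E}(v)$, with $W^{\eta}$ in place of $W$. Then \eqref{mean} holds for $\mathcal{E}^{\eta}$ under $Q^{\eta}$. Write $\theta=m+\eta$. Substituting $dW=dW^{\eta}+\eta^{\top}ds$ in \eqref{wealth} and raising to the power $\gamma$, we find
\begin{equation}\label{payoff}
J^{\pi,\eta}=U(c)\,\mathbb{E}^{\eta}\Bigl[\mathcal{E}^{\eta}(\gamma u)\exp\Bigl(\gamma\int_{t}^{T}h(u_{s},\theta_{s})\,ds\Bigr)\Bigr],
\end{equation}
where
\[
h(u,\theta)=u\cdot\theta-\frac{1-\gamma}{2}|u|^{2}.
\]
Let $\eta^{*}_{s}$ be the point of $\Gamma$ nearest to $-m_{s}$, and put
\[
\theta^{*}_{s}=m_{s}+\eta^{*}_{s},\qquad u^{*}_{s}=\frac{\theta^{*}_{s}}{1-\gamma},\qquad h^{*}_{s}=\frac{|\theta^{*}_{s}|^{2}}{2(1-\gamma)}.
\]
These functions are deterministic and continuous, because the projection onto $\Gamma$ is Lipschitz. As $\theta^{*}_{s}$ has least norm in the convex set $m_{s}+\Gamma$, we have $\theta^{*}_{s}\cdot(\theta-\theta^{*}_{s})\ge0$ for every $\theta$ in that set. Consequently, for $u\in\mathbb{R}^{n}$ and $\theta\in m_{s}+\Gamma$,
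\begin{align}
h(u,\theta^{*}_{s})&=h^{*}_{s}-\tfrac{1-\gamma}{2}|u-u^{*}_{s}|^{2}\le h^{*}_{s},\label{upper}\\
h(u^{*}_{s},\theta)&=h^{*}_{s}+u^{*}_{s}\cdot(\theta-\theta^{*}_{s})\ge h^{*}_{s}.\label{lower}
\end{align}

\begin{prop}\label{restricted}
Let $U(x)=x^{\gamma}/\gamma$ with $0<\gamma<1$, and let $\Gamma$ be nonempty, closed and convex. Let $\eta^{*}_{s}$ minimize $|\lambda_{s}+D_{s}a_{s}+\eta|$ over $\eta\in\Gamma$, and put
\[
\pi^{*}_{s}=\frac{1}{1-\gamma}\bigl(\lambda_{s}+\eta^{*}_{s}+\gamma D_{s}a_{s}\bigr)\Sigma_{s}^{-1}.
\]
Then $(\pi^{*},\eta^{*})$ is a saddle point on $\mathcal{A}_{t}\times\mathcal{M}_{\Gamma}$, with value
\[
V=U(c)\exp\Bigl(\gamma\int_{t}^{T}h^{*}_{s}\,ds\Bigr).
\]
Every saddle point coincides with it $ds\otimes dP$-a.e.\ on $[t,T]\times\Omega$.
\end{prop}

\begin{proof}
The two controls are bounded, and $\pi^{*}$ corresponds to $u=u^{*}$ on $[t,T]$. By \eqref{payoff}, \eqref{upper} and the inequality in \eqref{mean}, we have $J^{\pi,\eta^{*}}\le V$ for every $\pi$, strictly unless $u=u^{*}$ a.e.\ on $[t,T]\times\Omega$. By \eqref{payoff}, \eqref{lower} and the equality in \eqref{mean}, we have $J^{\pi^{*},\eta}\ge V$ for every $\eta\in\mathcal{M}_{\Gamma}$. This proves the first assertion.

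Let $(\pi,\eta)$ be any saddle point. Then
\[
V\le J^{\pi^{*},\eta}\le J^{\pi,\eta}\le J^{\pi,\eta^{*}}\le V,
\]
so all these numbers are equal, and $\pi=\pi^{*}$ a.e. Next put
\[
v=\frac{\theta-\theta^{*}}{1+|\theta-\theta^{*}|},
\]
and let $\pi'$ be the portfolio corresponding to the bounded process $u^{*}+v$ on $[t,T]$. Since $v\cdot(\theta-\theta^{*})\ge|v|^{2}$, inequality \eqref{lower} gives
\[
h(u^{*}+v,\theta)=h(u^{*},\theta)+v\cdot(\theta-\theta^{*})-\tfrac{1-\gamma}{2}|v|^{2}\ge h^{*}+\tfrac12|v|^{2}.
\]
By \eqref{payoff} and the equality in \eqref{mean}, $J^{\pi',\eta}>V$ unless $v=0$ a.e. But $J^{\pi',\eta}\le J^{\pi,\eta}=V$, so $\eta=\eta^{*}$ a.e.\ on $[t,T]\times\Omega$.
\end{proof}

The formula for $\pi^{*}$ in terms of $\eta^{*}$ agrees with \cite[Proposition 4.1]{Zawisza}, but the rule for choosing $\eta^{*}$ does not. In the arXiv version of that paper, $\eta^{*}$ minimizes an expression, numbered (4.2) there, which equals
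\[
\frac{\gamma}{2(1-\gamma)}\,\bigl|\lambda_{s}+(1-\gamma)D_{s}a_{s}+\eta\bigr|^{2}
\]
up to terms free of $\eta$. If $\Gamma$ is a large ball centred at the origin, its minimizer is $-\lambda-(1-\gamma)Da$. By the uniqueness just proved, this is not part of a saddle point unless $a\equiv0$ on $[t,T]$, so the statement cannot hold as printed. The cause is that the term $\gamma f\,\pi\Sigma\cdot a$ of the Hamiltonian was left out of that expression. Restoring it adds $\frac{\gamma}{1-\gamma}(\lambda+\eta+fa)\cdot fa$, which changes $(1-\gamma)D_{s}$ into $D_{s}$ above and gives the rule of Proposition \ref{restricted}.

\end{document}
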